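# The Price of Unknown Non-Stationarity in Convex Statistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A changing environment can often be cut into segments on which learning is well understood, but the learner is not told where the cuts are. We determine how much this ignorance can cost. Consider any convex family of distributions, any loss, and any notion of segment that includes constant sequences and passes to subintervals. Under standard regularity conditions, one algorithm attains the sum of the single-segment minimax regrets up to a factor $O(\log\log N)$, simultaneously for all segmentations of $N$ periods. For polynomial and polylogarithmic rates, the factor is a universal constant. The iterated logarithm is necessary, already for Bernoulli data with one change point. Without convexity the factor can be polynomial. We assume no uniform convergence and no curvature, and the loss need not be observed. The proof bounds the value of one bit of advice by the regret of the stationary problem.

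## 1 Introduction

A common way to describe non-stationary data is to divide time into segments on which the environment is simple: constant, nearly constant, periodic, or following a trend. A learner who is told the cuts can restart at each one. On a segment of length $n$, it then pays the single-segment minimax regret $\mathfrak R(n)$. How much more must a learner pay when the cuts are hidden?

Huang and Wang (2023) showed that the extra factor is at most polylogarithmic for two families of problems, with strongly convex and smooth or with Lipschitz population losses. Their general theory concerns empirical risk minimization and requires the empirical loss to be uniformly close to the population loss. Reductions from online learning allow other base algorithms, but they use the shape of the loss. They add about $\sqrt n$ per segment for bounded losses, and a logarithm for exp-concave ones.

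Many problems fit neither approach. In the newsvendor problem with a demand density bounded below, the stationary regret is logarithmic although the loss is piecewise linear. In deconvolution, the learner cannot evaluate its own loss. One might expect each such problem to need its own change detector and its own analysis.

We show that a single argument covers all of them. If the family of possible distributions is convex, then solving the stationary problem is already almost as hard as finding the cuts.

**Main contributions.**

1. (A universal reduction) Given algorithms with regret $R(n)$ on one segment of length $n$, we construct an algorithm with regret $C\Lambda\sum_jR(n_j)$ on every concatenation of segments of lengths $n_1,\dots,n_J$. Here $C$ is universal, $\Lambda=1$ for the usual rates, and $\Lambda=O(\log\log N)$ always. Hence the minimax regret with $J$ segments is $J\,\mathfrak R(N/J)$, up to an iterated logarithm, in every convex model.

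2. (Sharp limits) The iterated logarithm cannot be removed, and neither can convexity. We also show that the guarantee cannot hold separately on each interval, so it does not follow from strongly adaptive regret bounds.

3. (The value of advice) Over $k$ periods of an arbitrary environment, one bit of advice is worth at most $C\,\mathfrak R(n)/\log(en/k)$, for every $n\ge k$. This inequality replaces concentration and curvature assumptions.

**Related works.** The closest statistical work is Huang and Wang (2023), whose problem and segmentation viewpoint we adopt. Mazzetto and Upfal (2023) select windows using uniform convergence. Baby et al. (2025) wrap a black-box classifier and pay a square-root validation error.

The closest algorithmic work is RESET of Pasteris et al. (2024). It obtains $O(\sum_j\sqrt{n_j})$ for all segmentations in online convex optimization, and our recursion over nested blocks follows its design. Earlier reductions are due to Hazan and Seshadhri (2009) and Daniely et al. (2015). Weighting restart schedules by code length goes back to Willems (1996); see also György et al. (2012). These methods derive the cost of combining algorithms from assumptions on the loss. We derive it from the stationary regret.

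Several of our tools have known antecedents. The two-point modulus is in the spirit of Donoho and Liu (1991). Van Erven et al. (2012) characterize mixability by comparing Bayes risk with entropy, and Lemma A.2 is an approximate comparison of that kind. Charging Bayesian regret to mutual information and then applying minimax duality follows Russo and Van Roy (2016) and Bubeck et al. (2015). Our knots are a standard discretization of quasi-concave functions (Brudnyi and Krugljak, 1991).

**Outline.** Section 2 states the problem, and Section 3 constructs the algorithm. Sections 4 and 5 give upper and lower bounds. Section 6 discusses limitations. Proofs are in the appendices.

## 2 Problem Setup

Let $\mathscr P$ be a known family of distributions on a sample space $\mathcal Z$, and let $\Omega$ be a decision set. Each $P\in\mathscr P$ has a population loss $F_P:\Omega\to\mathbb R$. Write
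$$\Psi(P)=\min_{\theta\in\Omega}F_P(\theta),\qquad \mathcal E_P(\theta)=F_P(\theta)-\Psi(P).$$

**Problem 1 (Learning in a changing environment).** An unknown environment $\mathbf P=(P_1,\dots,P_N)\in\mathscr P^N$ generates independent samples $z_i\sim P_i$. An algorithm $\mathcal A$ of horizon $N$ chooses $\theta_i$, possibly at random, from $z_1,\dots,z_{i-1}$. Its dynamic regret is
$$\operatorname{Reg}(\mathcal A,\mathbf P)=\sum_{i=1}^N\mathbb E\,\mathcal E_{P_i}(\theta_i).$$

The following assumptions hold throughout, except that Theorem 4(a) drops convexity.

**Assumption 1 (Convex model).** The family $\mathscr P$ is convex, and $P\mapsto F_P(\theta)$ is affine for each $\theta$.

**Assumption 2 (Regularity).** The family $\mathscr P$ is dominated by a $\sigma$-finite measure, $\Omega$ is a compact metric space, and each $F_P$ is continuous.

Affinity holds whenever $F_P(\theta)=\mathbb E_P\,\ell(\theta,z)$. It also allows losses that depend on a latent variable. Convexity concerns the distributions only; neither $\Omega$ nor the loss needs to be convex. Moment bounds, density bounds, smoothness balls and mixture models all give convex families. Assumption 2 ensures that minima exist and that the minimax theorem applies. It enters no constant.

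**Definition 1 (Segments).** A *segment class* is a set of finite sequences from $\mathscr P$ that contains all constant sequences and is closed under taking consecutive subsequences. Its members are called *segments*.

Examples include:

- constant sequences;
- sequences with a given period;
- sequences whose densities are polynomials in time of a given degree;
- sequences of length $n$ and diameter at most $\delta(n)$ in some pseudometric, where $\delta$ is non-increasing.

The quasi-stationary segments of Huang and Wang for strongly convex and for Lipschitz losses are of the last kind.

Fix a segment class and define
$$\mathfrak R(n)=\max_{m\le n}\ \inf_{\mathcal A}\ \sup_{\text{segments }\mathbf P\text{ of length }m}\operatorname{Reg}(\mathcal A,\mathbf P).$$
Let $\mathfrak M(N,J)$ be the minimax regret over environments of length $N$ that are concatenations of at most $J$ segments.

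**Definition 2 (Rates).** A *rate* is a non-decreasing function $R:\mathbb Z_+\to(0,\infty)$ such that $\rho(n)=R(n)/n$ is non-increasing. It is *achievable* if, for every $n$, some algorithm $\mathcal B_n$ has regret at most $R(n)$ on all segments of length $n$. It is *regular* if $i\mapsto\log R(2^i)$ is concave.

The rates $cn^a$ with $a\in[0,1]$ and $c(b+\log n)^b$ with $b\ge1$ are regular, as are their minima.

**Notation.** We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes a universal constant that may change between occurrences. Logarithms are natural unless a base is shown.

## 3 An Advice Principle for Adapting to Non-Stationarity

### 3.1 Choosing between Two Algorithms: What Is One Bit Worth?

Suppose that one of two algorithms suits the environment, and we do not know which. This is costly only if distributions that are hard to distinguish call for different decisions.

**Definition 3 (Conflict and modulus).** For $P,Q\in\mathscr P$ with densities $p,q$, let
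$$\Gamma(P,Q)=\frac12\min_\theta\big[\mathcal E_P(\theta)+\mathcal E_Q(\theta)\big],\qquad \Delta(P,Q)=\frac12\int\frac{(p-q)^2}{p+q}.$$
The *modulus* is $\omega(k)=\sup\{\Gamma(P,Q):\Delta(P,Q)\le 1/(8k)\}$.

**Lemma 1 (Merging).** Consider finitely many algorithms $\mathcal C_h$ of horizon $k$, labelled by a binary prefix code with word lengths $b_h$. There is an algorithm $\mathcal A$ such that, for every $\mathbf P\in\mathscr P^k$ and every $h$,
$$\operatorname{Reg}(\mathcal A,\mathbf P)\le\operatorname{Reg}(\mathcal C_h,\mathbf P)+14\,b_h\,k\,\omega(k).$$

The environment in Lemma 1 is arbitrary. The next lemma bounds the price per bit using constant environments alone.

**Lemma 2 (From stationary regret to the modulus).** If $R$ is achievable, then for all $n\ge k$,
$$k\,\omega(k)\le2R(k),\qquad k\,\omega(k)\log(n/k)\le810\,R(n).$$

Locating a change among $n/k$ blocks takes $\log_2(n/k)$ bits. At the price for $k$ periods, these bits together cost no more than a constant times the stationary regret over $n$ periods.

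### 3.2 Choosing from Multiple Segmentations

Fix an achievable rate $R$. Assume that $N$ is a power of two; otherwise round it up and stop early.

We first choose *knots*. Let $K_0=1$. Given $K_a<N$, let $K_{a+1}$ be the smallest power of two $K>K_a$ such that either $K=N$, or both
$$R(K)\ge2R(K_a)\quad\text{and}\quad\rho(K)\le\rho(K_a)/2.$$
The phase from $K_a$ to $K_{a+1}$ is *flat* if $R(K_{a+1})\le4R(K_a)$, and *steep* otherwise.

Next we choose *scales* $1=k_0<k_1<\dots<k_{\bar r}=N$. If $R$ is regular, the scales are the knots. Otherwise we add, in each flat phase, all numbers $K_{a+1}/2^{2^b}$, $b=0,1,\dots$, that exceed $K_a$. Put $q_r=k_r/k_{r-1}$. Level $r\ge1$ is flat or steep according to the phase that contains $(k_{r-1},k_r]$.

> **Algorithm 1 (Recursive merging of restart plans).**
>
> Set $\mathcal A_0=\mathcal B_1$. For $r=1,\dots,\bar r$, build an algorithm $\mathcal A_r$ of horizon $k_r$ as follows.
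>
> 1. Divide $[k_r]$ into $q_r$ sub-blocks of length $k_{r-1}$. A *run* is a nonempty set of consecutive sub-blocks. A *plan* is a collection of $s\ge0$ disjoint runs.
> 2. Each plan defines a candidate. On each run, it uses a fresh copy of the base algorithm for that run's length. On each remaining sub-block, it uses a fresh copy of $\mathcal A_{r-1}$.
> 3. Encode a plan by a 1, then a 1 and the two endpoints for each run, then a 0. This takes at most $2+3s\log_2q_r$ bits. Add $\mathcal B_{k_r}$ as a candidate with code word 0.
> 4. Let $\mathcal A_r$ be the merge of these candidates given by Lemma 1.
>
> **Output:** $\mathcal A_{\bar r}$.

The construction does not use the number, positions or sizes of the changes.

## 4 Regret Analysis

**Theorem 1 (Regret bound).** Let $R$ be achievable. For every environment of length $N$ and every division of it into segments of lengths $n_1,\dots,n_J$, Algorithm 1 satisfies
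$$\operatorname{Reg}\le C\Lambda\sum_{j=1}^JR(n_j),\qquad
\Lambda=\begin{cases}1,&\text{if }R\text{ is regular},\\ \log\log(16N),&\text{otherwise.}\end{cases}$$

The constant does not depend on the dimension, the noise, the loss or the segment class. The following examples use constant segments.

**Example 1 (Newsvendor problem).** Let $\mathcal Z=\Omega=[0,1]$ and $\ell(\theta,z)=(1-\nu)(\theta-z)_++\nu(z-\theta)_+$. Let $\mathscr P$ consist of all densities bounded below by $c>0$. The empirical $\nu$-quantile of $k$ samples has excess risk at most $D_k^2/c$, where $D_k$ is the Kolmogorov distance between the empirical and true distributions. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb ED_k^2\le1/k$. Hence $R(n)=2c^{-1}\log(en)$ is achievable, and the regret is at most $Cc^{-1}J\log(eN/J)$. An analysis using only the Lipschitz property gives $\sqrt{JN}$.

**Example 2 (Empirical Bayes).** Let $z\sim\mathrm{Poisson}(u)$, where the latent mean $u\in[0,h]$ has an unknown prior. A decision is a rule $\theta:\{0,1,\dots\}\to[0,h]$, with unobserved loss $(\theta(z)-u)^2$. For a fixed prior, $k\ge2$ samples give excess risk $O_h(k^{-1}\log^2k)$ (Polyanskiy and Wu, 2021). If the prior changes at unknown times, Theorem 1 gives regret $O_h(\sum_j\log^3(en_j))$.

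Gradual drift is handled by a different choice of segments.

**Corollary 1 (Path variation).** Let the segments of length $n$ be the sequences of diameter at most $\delta(n)$ in a pseudometric $\mathrm{dist}$, where $\delta$ is positive and non-increasing. Let $R$ be achievable, and put $V=\sum_{i<N}\mathrm{dist}(P_i,P_{i+1})$. Then Algorithm 1 satisfies
$$\operatorname{Reg}\le C\Lambda\min_{m\in[N]}\Big(\frac Nm+\frac V{\delta(m)}\Big)R(m).$$

For instance, take $\delta(n)=\sqrt{d/n}$. Balancing the two terms gives $(dV)^{1/3}N^{2/3}$ when $R(n)=\sqrt{dn}$. It gives $(dV)^{2/3}N^{1/3}$, up to a logarithm, when $R(n)=d\log(en)$. These are the two path-variation rates found by Huang and Wang.

**Remark 1 (Batches).** Suppose that each period supplies $B$ samples, segments are constant, and excess risks are at most $U$. Run Algorithm 1 on the stream of $BN$ samples. In each period, play a uniformly random one of the $B$ decisions computed during the previous period. Except at the start of a segment, its expected excess risk is $1/B$ times the stream's regret in that previous period. The total regret is therefore at most $JU+C\Lambda B^{-1}\sum_jR(Bn_j)$, with $\Lambda$ evaluated at horizon $BN$.

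## 5 Minimax Lower Bounds and Adaptivity

Applying Theorem 1 to nearly minimax base algorithms gives a characterization for all convex models.

**Theorem 2 (Minimax regret).** Suppose that $0<\mathfrak R(1)<\infty$. For each $N$, one algorithm has regret at most $C\log\log(16N)\sum_j\mathfrak R(n_j)$ for all segmentations simultaneously. Moreover, for $2\le J\le N$,
$$\tfrac12\,J\,\mathfrak R(\lfloor N/J\rfloor)\ \le\ \mathfrak M(N,J)\ \le\ C\log\log(16N)\,J\,\mathfrak R(\lfloor N/J\rfloor).$$

The lower bound holds even when the cuts are announced. If $\mathfrak R$ is within a constant factor of a regular rate, Theorem 1 removes the iterated logarithm. In general it is unavoidable.

**Theorem 3 (The iterated logarithm is necessary).** Let $\mathscr P$ consist of all Bernoulli distributions, and let segments be constant. For every $N\ge3$, there is a bounded loss $\ell:[0,1]\times\{0,1\}\to\mathbb R$, continuous in its first argument, such that
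$$\mathfrak R(N)\le65\qquad\text{and}\qquad\mathfrak M(N,2)\ge\tfrac12(\log\log N-1).$$

Thus the worst-case factor over convex models is $\Theta(\log\log N)$. Two natural strengthenings of Theorem 2 fail by polynomial factors.

**Theorem 4 (Limits of the reduction).** Let $\mathcal Z=\Omega=\{0,1\}$ with the zero-one loss, let segments be constant, and let $N\ge2^{18}$.

(a) There is a non-convex model with two elements for which $\mathfrak R(N)\le4\log N+1$ and $\mathfrak M(N,2)\ge N^{1/3}/128$.

(b) There is a convex model with the following property. For every algorithm, some environment with at most one change has a constant interval $I$ on which the regret is at least $N^{1/6}\,\mathfrak R(|I|)/4$.

Huang and Wang ask whether their method has strongly adaptive guarantees. Part (b) shows that, for general convex models, no method can have them at the minimax rate. The sum over segments can be matched although its individual terms cannot.

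## 6 Discussions

In a convex model, finding the minimax rate under unknown segmentation reduces to finding it on one segment. The loss in this reduction is a constant for regular rates and an iterated logarithm in the worst case.

The result is information-theoretic. The merge is obtained from a minimax theorem, and we make no claim about running time. Our bounds hold in expectation and use the horizon and the model. In their settings, Huang and Wang give a practical method with high-probability bounds that needs no horizon. It remains open to find efficient merges for broad classes of models, and to characterize the non-convex models for which the reduction holds.

## Appendix A Proofs for Section 3

For $Q_0,Q_1\in\mathscr P$, write $Q_t=(1-t)Q_0+tQ_1$. By affinity,
$$\Psi(Q_t)-(1-t)\Psi(Q_0)-t\Psi(Q_1)=\min_\theta\big[(1-t)\mathcal E_{Q_0}(\theta)+t\,\mathcal E_{Q_1}(\theta)\big]\le2\Gamma(Q_0,Q_1).\tag{1}$$
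At $t=1/2$, the left side equals $\Gamma(Q_0,Q_1)$.

**Lemma A.1.** Suppose that $\Delta(P,Q)\le1/(8k)$. Let $e(P)$ and $e(Q)$ be the expected excess risks of a randomized rule that uses at most $k$ i.i.d. samples. Then $\Gamma(P,Q)\le e(P)+e(Q)$.

*Proof.* Put $x=(p-q)/(p+q)$ and $\bar P=(P+Q)/2$. Then $\Delta=\int x^2\,d\bar P$, and
$$\int\sqrt{pq}=\int\sqrt{1-x^2}\,d\bar P\ge1-\Delta.$$
The total variation distance between the two sample laws therefore satisfies $\mathrm{TV}^2\le1-(1-\Delta)^{2k}\le1/4$. Every decision has $\mathcal E_P+\mathcal E_Q\ge2\Gamma$. Integrating against the minimum of the two sample densities gives $e(P)+e(Q)\ge2\Gamma(1-\mathrm{TV})\ge\Gamma$. ∎

**Lemma A.2.** Let $I(t)$ be the mutual information between $b\sim\mathrm{Bernoulli}(t)$ and $z\sim Q_b$. For all $k$ and all $t\in[0,1]$,
$$\Psi(Q_t)-(1-t)\Psi(Q_0)-t\Psi(Q_1)\le16\,k\,\omega(k)\,I(t)+2\,\omega(k).$$

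*Proof.* Assume that $\omega=\omega(k)$ is finite, and fix $\beta>16k\omega$. Define
$$g(t)=\Psi(Q_t)-(1-t)\Psi(Q_0)-t\Psi(Q_1)-\beta I(t).$$
This function is bounded and vanishes at $0$ and $1$. Let $G=\sup g$.

Fix $t\in(0,1)$. Let $s$ be the largest number at most $\min\{t,1-t\}$ for which $\Delta_s:=\Delta(Q_{t-s},Q_{t+s})\le1/(8k)$. It exists because $\Delta_s$ is a finite multiple of $s^2$.

Write $dQ_{t\pm s}=(1\pm x)\,dQ_t$. Up to an affine function of $t$, $I(t)$ is the entropy of the density of $Q_t$ with respect to $Q_0+Q_1$. Hence
$$I(t)-\frac{I(t-s)+I(t+s)}2=\int\frac{(1+x)\log(1+x)+(1-x)\log(1-x)}2\,dQ_t\ge\frac{\Delta_s}2.$$
The corresponding second difference of $\Psi$ is $\Gamma(Q_{t-s},Q_{t+s})\le\omega$. Therefore
$$g(t)\le\frac{g(t-s)+g(t+s)}2+\omega-\frac{\beta\Delta_s}2.$$

If $\Delta_s=1/(8k)$, this gives $g(t)\le G-(\beta/(16k)-\omega)$, which is below $G$ by a fixed positive amount. Otherwise one of $t\pm s$ is an endpoint, and $g(t)\le G/2+\omega$. Taking the supremum over $t$ forces $G\le2\omega$. Finally, let $\beta$ decrease to $16k\omega$. ∎

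### A.1 Proof of Lemma 1

It suffices to merge two algorithms at cost $14k\omega(k)$. We can then merge siblings upward through the code tree.

We use the minimax theorem of statistical decision theory. In a dominated model with a compact metric decision space, randomized rules form a compact convex set on which the risks of continuous losses are affine and continuous (Le Cam, 1955). An algorithm's regret depends only on its $k$ per-period rules, so the same holds for algorithms. Fan's (1953) theorem then gives, for any real function $c$ on $\mathscr P^k$,
$$\min_{\mathcal A}\sup_{\mathbf P}\big[\operatorname{Reg}(\mathcal A,\mathbf P)-c(\mathbf P)\big]=\sup_\pi\min_{\mathcal A}\mathbb E_{\mathbf P\sim\pi}\big[\operatorname{Reg}(\mathcal A,\mathbf P)-c(\mathbf P)\big],$$
where $\pi$ ranges over finitely supported priors.

Take $c(\mathbf P)=\min_{h\in\{0,1\}}\operatorname{Reg}(\mathcal C_h,\mathbf P)$, and let $b=b(\mathbf P)$ be a minimizing index. Fix $\pi$. In period $i$, define
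$$t=\mathbb P(b=1\mid z_{<i}),\qquad Q_h=\mathbb E[P_i\mid z_{<i},\,b=h].$$
By convexity, $Q_0,Q_1\in\mathscr P$. Given $z_{<i}$ and $b$, the sample $z_i$ has law $Q_b$.

Conditionally on $z_{<i}$, the Bayes algorithm has expected loss $\Psi(Q_t)$. The algorithm $\mathcal C_b$ has expected loss at least $(1-t)\Psi(Q_0)+t\Psi(Q_1)$. By Lemma A.2 and the chain rule, the total difference is at most
$$16k\omega(k)\sum_{i=1}^kI(b;z_i\mid z_{<i})+2k\omega(k)\le(16\log2+2)\,k\omega(k)\le14k\omega(k).\qquad∎$$

### A.2 Proof of Lemma 2

Fix $Q_0,Q_1$ with $\Delta(Q_0,Q_1)\le1/(8k)$, and put $\Gamma=\Gamma(Q_0,Q_1)$. Summing Lemma A.1 over the periods of $\mathcal B_k$ gives $k\Gamma\le2R(k)$, which proves the first claim.

For the second claim, let $e_i(t)$ be the expected excess risk of $\mathcal B_n$ in period $i$ under the constant environment $Q_t$. Then $\sum_{i\le n}e_i(t)\le R(n)$ for all $t$. We will bound $e_i$ from below under one measure on $t$ that does not depend on $i$.

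**Step 1: a grid.** Fix $i\in\{k,\dots,n\}$, and let $M=\lceil\sqrt{20i/k}\,\rceil$. Then $M\ge5$ and $M^2\le30i/k$. For $u\in(0,1)$, set
$$\phi_0=0,\qquad\phi_l=\frac{(l-u)\pi}{2M}\quad(l\in[M]),\qquad\phi_{M+1}=\frac\pi2,\qquad t_l=\sin^2\phi_l.$$

For $t=\sin^2\phi$ and $t'=\sin^2\phi'$, factoring the difference of squares gives $(t-t')^2\le2(\phi-\phi')^2(t+t')$. Using cosines gives the same bound with $2-t-t'$ in place of $t+t'$. Consequently,
$$\Delta(Q_t,Q_{t'})\le\frac{(t-t')^2}{\min\{t+t',\,2-t-t'\}}\,\Delta(Q_0,Q_1)\le\frac{2(\phi-\phi')^2}{8k}.$$
Grid points $t,t'$ at most two steps apart therefore satisfy $\Delta(Q_t,Q_{t'})\le1/(8i)$.

Let $f(t)=\Psi(Q_t)$. By (1) and Lemma A.1, between two such points $f$ exceeds its chord by at most
$$2\big(e_i(t)+e_i(t')\big).\tag{2}$$

We also have
$$|t_{l\pm1}-t_l|\ge t_l(1-t_l)/M\qquad(l\in[M]).\tag{3}$$
This is immediate if the neighbor is $0$ or $1$. Otherwise the distance equals $\sin(\pi/2M)\sin(\phi_l+\phi_{l\pm1})$. The first factor is at least $1/M$. The second is at least $\sin\phi_l\cos\phi_l\ge t_l(1-t_l)$.

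**Step 2: summing local conflicts.** Let $\hat f$ be the piecewise linear interpolant of $f$ on the grid. Let $d_l$ be the height of $f(t_l)$ above the chord between its two neighbors. The slope of $\hat f$ drops at $t_l$ by
$$\sigma_l=d_l\Big(\frac1{t_l-t_{l-1}}+\frac1{t_{l+1}-t_l}\Big).$$
By (3) and then (2),
$$\hat f(\tfrac12)-\frac{f(0)+f(1)}2=\frac12\sum_{l=1}^M\sigma_l\min\{t_l,1-t_l\}\le2M\sum_{l=1}^Md_l\le8M\sum_{l=0}^{M+1}e_i(t_l).$$
Applying (2) to the cell containing $1/2$ gives $f(1/2)-\hat f(1/2)\le2\sum_le_i(t_l)$. Hence
$$\Gamma\le9M\sum_{l=0}^{M+1}e_i(t_l).$$

**Step 3: averaging.** Let $\lambda$ be the law of $\sin^2\phi$ for $\phi$ uniform on $[0,\pi/2]$. Averaging the last inequality over $u$ gives
$$\Gamma\le9M^2\Big(e_i(0)+e_i(1)+\int e_i\,d\lambda\Big)\le\frac{270\,i}k\Big(e_i(0)+e_i(1)+\int e_i\,d\lambda\Big).$$
Multiply by $k/i$ and sum over $i=k,\dots,n$. This yields $k\Gamma\log(n/k)\le810R(n)$. ∎

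## Appendix B Proofs for Section 4

### B.1 Proof of Theorem 1

If $N$ was rounded up, append one constant segment of length less than $N$. This can only increase regret. It at most doubles $\sum_jR(n_j)$, because $R(N)=\sum_jn_j\rho(N)\le\sum_jR(n_j)$. We may thus assume that $N$ is a power of two.

**Step 1: properties of the scales.** We claim that
$$\rho(k_{r-1})\le4\rho(k_r)\quad\text{at steep levels},\tag{4}$$
$$R(k_r)+k_r\omega(k_r)\log_2q_r\le CR(k_{r-1})\quad\text{at flat levels},\tag{5}$$
$$T(n):=\sum_{r=0}^{\bar r}\rho(k_r)\min\{n,k_r\}\le C\Lambda R(n)\quad\text{for }n\le N.\tag{6}$$

For (4), note that $R(2k)\le2R(k)$ and $\rho(2k)\ge\rho(k)/2$. In a steep phase, $R(K_{a+1}/2)>2R(K_a)$. Minimality of $K_{a+1}$ then forces $\rho(K_{a+1}/2)>\rho(K_a)/2$, and (4) follows.

For (5), flatness gives $R(k_r)\le R(K_{a+1})\le4R(k_{r-1})$. If $R$ is regular, Lemma 2 gives
$$k_r\omega(k_r)\log q_r\le810R(q_rk_r)\le810\,\frac{R(k_r)^2}{R(k_{r-1})}\le CR(k_{r-1}).$$
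If $R$ is not regular, there are two cases.

- If $k_r=K_{a+1}$, then $q_r=2$, and the first bound in Lemma 2 applies.
- If $k_r=K_{a+1}/2^{2^b}$, then $q_r\le2^{2^b}=K_{a+1}/k_r$. The second bound applies with $n=K_{a+1}$.

For (6), group the scales by the intervals $[K_a,K_{a+1})$, with $\{N\}$ as the last group. Each group has at most $C\Lambda$ elements. From one knot to the next, except possibly at the last step, $R$ at least doubles and $\rho$ at least halves. Thus
$$\sum_{K_a\le n}R(K_a)\le3R(n),\qquad\sum_{K_a>n}n\rho(K_a)\le3R(n).$$
A scale in the group whose interval contains $n$ contributes at most $R(n)$ to $T(n)$. A scale in an earlier group $a$ contributes at most $R(K_{a+1})$. One in a later group $a$ contributes at most $n\rho(K_a)$. Summing proves (6).

**Step 2: unrolling the recursion.** The blocks of level $r$ are the consecutive intervals of length $k_r$ that partition $[N]$. Call a block *split* if it is not contained in one segment. Declare $[N]$ *open*. Working downward, treat each open block of level $r$ as follows.

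- If it is not split, compare $\mathcal A_r$ with $\mathcal B_{k_r}$.
- If it is split and the level is steep, compare $\mathcal A_r$ with the empty plan, and open all sub-blocks.
- If it is split and the level is flat, form a run for each segment from the sub-blocks contained in that segment, omitting empty runs. Compare $\mathcal A_r$ with this plan. Open the remaining sub-blocks, all of which are split.

Blocks of level zero are never split, so the procedure ends. Every base algorithm in these comparisons runs on a subinterval of a segment, which is itself a segment. Lemma 1 therefore gives
$$\operatorname{Reg}\le\sum_{\text{open blocks}}\big[R(k_r)+28k_r\omega(k_r)\big]+\sum_{\text{runs}}\big[R(k_r)+42k_r\omega(k_r)\log_2q_r\big],$$
where $r$ is the level of the block, or of the plan containing the run. Runs occur only at flat levels. By Lemma 2 and (5),
$$\operatorname{Reg}\le C\sum_{\text{open blocks}}R(k_r)+C\sum_{\text{runs}}R(k_{r-1}).\tag{7}$$

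**Step 3: charging the segments.** Spread the cost $R(k_r)$ of each open block evenly, at $\rho(k_r)$ per period. Charge each run to its segment.

Consider a segment of length $n$. At each level, it meets at most two split blocks. So at most $\min\{n,2k_r\}$ of its periods lie in level-$r$ blocks that are split or equal to $[N]$. These blocks charge it at most $2T(n)$ in total.

Every other open block is a child of a split block of a steep level. By (4), these children charge it at most $8T(n)$.

Finally, the segment has at most two runs at level $r$, and none unless $k_{r-1}\le n$. Its runs charge it at most $2T(n)$.

Hence (7) is at most $C\sum_jT(n_j)$, and (6) completes the proof. ∎

### B.2 Proof of Corollary 1

Fix $m$. Cut the environment greedily into maximal pieces of length at most $m$ and internal path variation at most $\delta(m)$. Each piece is a segment. Every piece but the last either has length $m$, or has variation greater than $\delta(m)$ once its outgoing step is included. There are therefore at most $1+N/m+V/\delta(m)$ pieces. Apply Theorem 1. ∎

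## Appendix C Proofs for Section 5

### C.1 Proof of Theorem 2

Restarting every $n$ periods shows that $\mathfrak R(m)\le\lceil m/n\rceil\,\mathfrak R(n)$. Consequently,
$$R(n)=2\sup_m\,\mathfrak R(m)\min\{1,n/m\}$$
is a rate with $2\mathfrak R(n)\le R(n)\le4\mathfrak R(n)$. It is achievable, so Theorem 1 proves the first claim. With $m=\lfloor N/J\rfloor$, we have
$$\sum_jR(n_j)\le\sum_j(1+n_j/m)R(m)\le3JR(m),$$
which gives the upper bound on $\mathfrak M(N,J)$.

For the lower bound, let $m'\le m$ attain the maximum in the definition of $\mathfrak R(m)$. Fix an algorithm and $\epsilon>0$, and choose $J-1$ segments of length $m'$ in turn. Once the earlier segments are fixed, their samples act as independent randomness. The next $m'$ decisions thus form an algorithm of horizon $m'$, and some segment gives it regret at least $\mathfrak R(m)-\epsilon$. Fill the remaining periods with a constant segment. Let $\epsilon\to0$ and use $J-1\ge J/2$. ∎

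### C.2 Proof of Theorem 3

Let $w(s)=1/(s\log(Ns))$ on $[e/N,1]$, and $w(s)=0$ elsewhere. Then
$$\int w=\log\log N,\qquad\int sw\le1,\qquad\int sw^2\le1.$$
Use the proper scoring rule $\ell(\theta,z)=\int_0^\theta(s-z)w(s)\,ds$. Under $\mathrm{Bernoulli}(t)$, the excess risk is
$$\mathcal E_t(\theta)=\int_t^\theta(s-t)w(s)\,ds.$$

**Lower bound.** Fix an algorithm whose worst regret over environments with at most two segments is $D$. Let $\theta_i$ be its decision after $i-1$ zeros. The constant environment $t=0$ gives $\sum_i\mathbb E\,\mathcal E_0(\theta_i)\le D$. The environment that changes from $t=0$ to $t=1$ in period $i$ gives $\mathbb E\,\mathcal E_1(\theta_i)\le D$. Therefore
$$2D\ge\min_\theta\big[N\mathcal E_0(\theta)+\mathcal E_1(\theta)\big]\ge\int\min\{Ns,1-s\}\,w(s)\,ds\ge\log\log N-1.$$

**Upper bound.** After $i$ samples with sum $S_i$, play $\max\{S_i/i,\,b_i\}$, where $b_i=\sup\{s:w(s)>i\}$. We use the conventions $0/0=0$ and $\sup\emptyset=0$.

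Under the constant environment $t$, the regret is $\int|s-t|\,w(s)\,m(s)\,ds$. Here $m(s)$ is the expected number of periods in which $s$ lies strictly between $t$ and the decision.

For $s>t$, the floor $b_i$ exceeds $s$ in at most $w(s)+1$ periods. These periods contribute at most $\int sw(w+1)\le2$. If $t=0$, there is no other regret. If $t>0$, every other period counted by $m(s)$ has $i\ge1$ and $S_i/i$ on the far side of $s$ from $t$. By the Chernoff bound, this has probability at most
$$\exp\big(-i(s-t)^2/(2\max\{s,t\})\big).$$
We bound the contribution of these periods in three ranges.

*Range $t/2\le s\le2t$.* Their expected number is at most $\min\{N,4t/(s-t)^2\}$. Also $w(s)\le2/(tL)$, where $L=\max\{1,\log(Nt/2)\}$. The contribution is at most
$$\frac4{tL}\int_0^tv\min\{N,4t/v^2\}\,dv\le\frac4{tL}(2t+2tL)\le16.$$

*Range $s>2t$.* Markov's inequality also bounds the probability by $t/s$. Taking the geometric mean of the two bounds, the expected number is at most $\sqrt{t/s}\sum_{i\ge1}e^{-is/16}\le16\sqrt t\,s^{-3/2}$. Since $sw(s)\le1$, the contribution is at most $\int_{2t}^\infty16\sqrt t\,s^{-3/2}\,ds\le23$.

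*Range $s<t/2$.* The decision can be below $s$ only if $i\ge w(s)$. The expected number is at most $\sum_{i\ge w(s)}e^{-it/8}\le(16/t)e^{-tw(s)/8}$. Since $we^{-tw/8}\le3/t$, the contribution is at most $24$.

The total is at most $65$. The same algorithm serves for all shorter horizons. ∎

### C.3 Proof of Theorem 4

For $\gamma\le1/8$, let $P_+=\mathrm{Bernoulli}(\frac12+\gamma^2)$ and $P_-=\mathrm{Bernoulli}(\frac12-\gamma)$. Playing $0$ under $P_+$ has excess risk $2\gamma^2$. Playing $1$ under $P_-$ has excess risk $2\gamma$. Put $k=\lfloor1/(64\gamma^2)\rfloor$, and suppose that $k\le N$.

Every algorithm satisfies one of the following.

1. Its regret under the constant environment $P_+$ is at least $\gamma^2N/4$.
2. For some change from $P_+$ to $P_-$, its regret in the first $k$ periods under $P_-$ is at least $\gamma k$.

Indeed, suppose that the first fails. Under $P_+$, the algorithm then plays $0$ fewer than $N/8$ times in expectation. Among $\lfloor N/k\rfloor\ge N/(2k)$ disjoint blocks of length $k$, one has at most $k/4$ such plays in expectation. Change to $P_-$ at the start of that block. Since $\mathrm{KL}(P_-\|P_+)\le8\gamma^2$, Pinsker's inequality shows that the law of the data through the end of the block moves by at most $1/4$ in total variation. The algorithm thus plays $1$ at least $k/2$ times there in expectation, which proves the second alternative.

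**Part (a).** Take $\mathscr P=\{P_+,P_-\}$ and $\gamma=N^{-1/3}$. Both alternatives give regret at least $N^{1/3}/128$.

For a constant environment, play $0$ for $\lceil2\gamma^{-2}\log N\rceil$ periods. Then commit to $1$ if the sample mean exceeds $(1-\gamma)/2$, and to $0$ otherwise. By Hoeffding's inequality, the commitment is wrong with probability at most $1/N$. The regret is at most $4\log N+1$.

**Part (b).** Take the convex hull of $\{P_+,P_-\}$, with $\gamma=N^{-1/6}$. Always playing $0$ gives $\mathfrak R(k)\le2\gamma^2k$. Exponential weights on two actions gives $\mathfrak R(N)\le\sqrt N$. The first alternative therefore gives regret at least $N^{1/6}\mathfrak R(N)/4$ on $[N]$. The second gives regret at least $N^{1/6}\mathfrak R(k)/2$ on a constant interval of length $k$. ∎

## References

- Baby, D., Han, B., Zhang, S., Hu, C., Wang, Y. and Wang, Y.-X. (2025). Adapting to online distribution shifts in deep learning: a black-box approach. arXiv:2504.07261.
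- Brudnyi, Yu. and Krugljak, N. (1991). *Interpolation Functors and Interpolation Spaces*. North-Holland.
- Bubeck, S., Dekel, O., Koren, T. and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Daniely, A., Gonen, A. and Shalev-Shwartz, S. (2015). Strongly adaptive online learning. *ICML*.
- Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*.
- Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*.
- György, A., Linder, T. and Lugosi, G. (2012). Efficient tracking of large classes of experts. *IEEE Transactions on Information Theory*.
- Hazan, E. and Seshadhri, C. (2009). Efficient learning algorithms for changing environments. *ICML*.
- Huang, C. and Wang, K. (2023). A stability principle for learning under non-stationarity. arXiv:2310.18304.
- Le Cam, L. (1955). An extension of Wald's theory of statistical decision functions. *Annals of Mathematical Statistics*.
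- Mazzetto, A. and Upfal, E. (2023). An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*.
- Pasteris, S., Hicks, C., Mavroudis, V. and Herbster, M. (2024). Online convex optimisation: the optimal switching regret for all segmentations simultaneously. arXiv:2405.20824.
- Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv preprint.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- van Erven, T., Reid, M. and Williamson, R. (2012). Mixability is Bayes risk curvature relative to log loss. *JMLR*.
- Willems, F. (1996). Coding for a binary independent piecewise-identically-distributed source. *IEEE Transactions on Information Theory*.
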